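# A Short Convergence Proof for the Network Simplex Method with the Primal-Dual Symmetric Pivoting Rule

Claude

*Autonomous unpublished manuscript*

*Abstract* Muramatsu proved a pseudopolynomial bound for the network simplex method with the pivoting rule of Chen, Pardalos, and Saunders. The bound concerns uncapacitated problems with integral supplies, started from a strongly feasible tree and an adjacent dual feasible tree, with ties broken by Cunningham's rule. We give a short self-contained proof under the same assumptions, and halve the bound. The proof follows one integer, the flow on a fixed arc under the classical perturbation of the supplies. We also derive Muramatsu's bounds for non-adjacent starting trees, with a corrected stopping test, and for shortest paths.

## 1. Introduction

Consider a connected directed graph $G=(N,\mathcal A)$ on $n$ nodes, with supplies $b_i$ and arc costs $c_{ij}$. The uncapacitated minimum-cost flow problem and its dual are

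$$
\langle P\rangle\quad \min \sum_{(i,j)\in\mathcal A}c_{ij}x_{ij}\quad\text{s.t.}\quad \sum_{l:(i,l)\in\mathcal A}x_{il}-\sum_{l:(l,i)\in\mathcal A}x_{li}=b_i\ \ (i\in N),\quad x\ge0, \tag{1.1}
$$

$$
\langle D\rangle\quad \max \sum_{i\in N}b_iy_i\quad\text{s.t.}\quad z_{ij}=c_{ij}-y_i+y_j\ge0\ \ ((i,j)\in\mathcal A). \tag{1.2}
$$

Chen, Pardalos, and Saunders [5] introduced a simplex method that keeps a primal feasible basis and a dual feasible basis one exchange apart. Muramatsu [8] specialized it to networks. His main result [8, Theorem 6] is that, with strongly feasible trees and integral data, the method stops within $2n^2B$ primal pivots, where $B=\max_i b_i$. We give a simpler proof and obtain the bound $n^2B$.

The argument in [8], which is the only earlier proof we know, has three parts. It first quotes the fact that the leaving rule preserves strong feasibility. It then bounds runs of degenerate pivots, by cases on the positions of the root and of the leaving arc. Finally it counts the nondegenerate pivots. We replace all three parts by one cut identity and one decreasing integer. Degenerate and nondegenerate pivots are treated alike, and the preservation of strong feasibility is proved along the way.

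The tools have a long history. Strongly feasible trees are due to Cunningham [6] and to Barr, Glover, and Klingman [4]. Their equivalence with a perturbation of the supplies, or with the lexicographic rule, is classical; see Orlin [9], Ahuja, Magnanti, and Orlin [1, 2], and Ahuja and Orlin [3]. So is the idea of counting pivots by the decrease of a perturbed objective. In particular, the statement of Lemma 1 below is known in substance. Our contribution lies in two steps of the proof. We follow the perturbed flow on the arc in which the two trees differ, instead of the cost. We also verify the leaving rule by a single cut through two arcs of the pivot cycle, without separating the two sides of the apex. Polynomial bounds are known for other pivoting rules [10], but we claim none for this rule on general networks.

Section 2 describes the method, and Section 3 proves the main theorem. Section 4 treats starting trees that are not adjacent, and Section 5 treats shortest paths.

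We make the following assumptions.

- The supplies are integers and sum to zero. The costs may be arbitrary reals.
- $b\ne0$, so that $B\ge1$. If $b=0$, the zero flow is optimal and the procedures of [8] make no primal pivot.
- A node $t$, called the *root*, is fixed.

For $S\subseteq N$, let $\partial x(S)$ be the flow on the arcs leaving $S$ minus the flow on the arcs entering $S$. Summing the equations of (1.1) over $S$ gives

$$
\partial x(S)=\sum_{i\in S}b_i. \tag{1.3}
$$

**Definition 1 (Basic solutions)** A spanning tree $T$ determines a unique $x$ that satisfies the equations of (1.1) and vanishes outside $T$. It also determines $y$, up to an additive constant, by the condition that the slack $z$ vanishes on $T$. The tree is *primal feasible* if $x\ge0$, *dual feasible* if $z\ge0$, and *optimal* if both hold.

Applying (1.3) to a component of $T-g$ shows that $x_g$ is an integer for each $g\in T$.

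**Definition 2 (Strong feasibility)** A spanning tree is *strongly feasible* if it is primal feasible and each of its arcs with zero flow points toward $t$.

## 2. The Pivoting Rule

An *adjacent pair* consists of a primal feasible tree $T_P$ with flow $x$ and a dual feasible tree $T_D$ with solution $(y,z)$, such that

$$
T_D=T_P-a+e,\qquad a\in T_P,\quad e\notin T_P. \tag{2.1}
$$

Let $U$ be the node set of the component of $T_P-a$ that contains the tail of $a$. Since $T_D$ is a spanning tree, $e$ either leaves or enters $U$. This decides which pivot is made.

**Primal pivot** ($e$ leaves $U$). Let $W$ be the cycle in $T_P+e$, oriented along $e$. It can return to $U$ only through $a$, so *$a$ is a backward arc of $W$*. The *apex* is the node of $W$ nearest to $t$ in $T_P$. Traverse $W$ from the apex, and let $f$ be the last backward arc of minimum flow among the backward arcs. This is Cunningham's rule. Send $x_f$ units around $W$ and replace $T_P$ by $T_P+e-f$, which is again primal feasible.

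**Dual pivot** ($e$ enters $U$). Choose an arc $e'$ of minimum slack among the arcs leaving $U$, one of which is $a$. Add $z_{e'}$ to $y_i$ for all $i\in U$, and put $T_D:=T_P-a+e'$. The slacks of arcs leaving $U$ fall by $z_{e'}$, those of arcs entering $U$ rise, and the others do not change. Hence the new $T_D$ is dual feasible. This step uses only that $z\ge0$ and that $z$ vanishes on $T_P-a$.

If $f=a$ or $e'=a$, the two trees now coincide. Otherwise they form an adjacent pair with the same arc $a$, and with $f$ or $e'$ in place of $e$.

> **procedure** *primal-dual-pivot*
> **while** $a\in T_P$ and $z_a>0$ **do**
> &emsp;**if** $e$ leaves $U$ **then** make a primal pivot **else** make a dual pivot;
> &emsp;update $e$ and $U$;
> **end**

When the loop ends, $z$ vanishes on all of $T_P$, so $T_P$ is optimal. A dual pivot keeps $U$ and produces an arc leaving $U$, so two dual pivots are never consecutive. It therefore suffices to count primal pivots.

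The loop in [8] runs while $x_az_a>0$. That condition implies ours, so the run in [8] is an initial segment of ours and inherits its bound. When that run stops, $\sum_g x_gz_g=x_az_a=0$, so $x$ and $y$ are optimal. The reason for running slightly longer is explained in Section 4.

## 3. Convergence Analysis

For a spanning tree $T$ with basic flow $x$, let $X$ be the basic flow of $T$ for the perturbed supplies

$$
nb_i+1\quad(i\ne t),\qquad nb_t-(n-1)\quad(i=t).
$$

These are integers with sum zero, so $X$ is integral. By (1.3),

$$
\partial X(S)=n\,\partial x(S)+|S|\qquad\text{whenever } t\notin S. \tag{3.1}
$$

We apply this identity to a cut through one arc and to a cut through two.

**Lemma 1**

1. *Every $g\in T$ satisfies $|X_g-nx_g|<n$. The tree $T$ is strongly feasible if and only if $X_g>0$ for all $g\in T$.*
2. *In a primal pivot, the leaving arc $f$ is the unique backward arc of $W$ that minimizes $X$.*

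*Proof:* 1. Let $S$ be the component of $T-g$ that avoids $t$, so that $0<|S|<n$. By (3.1), $X_g=nx_g+|S|$ if $g$ points toward $t$, and $X_g=nx_g-|S|$ otherwise. Thus $X_g>0$ means $x_g\ge0$ in the first case and $x_g\ge1$ in the second. This is Definition 2.

2\. Let $g$ and $h$ be backward arcs, with $g$ met before $h$ in the traversal from the apex. Deleting both from $T_P+e$ leaves two components. One contains the apex, and hence $t$. Call the other $S$. The traversal enters $S$ against $g$ and exits against $h$, so $g$ leaves $S$ and $h$ enters it. All other arcs across this cut lie outside $T_P$. Therefore (3.1) reads

$$
X_g-X_h=n(x_g-x_h)+|S|,\qquad 0<|S|<n. \tag{3.2}
$$

So $X_g>X_h$ if $x_g\ge x_h$, and $X_g<X_h$ if $x_g<x_h$. By the choice of $f$, backward arcs before $f$ have flow at least $x_f$, and those after $f$ have flow greater than $x_f$. In both cases their $X$-value exceeds $X_f$. $\square$

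**Theorem 2** *Start primal-dual-pivot from an adjacent pair in which $T_P$ is strongly feasible, and let $\hat x_a$ be the initial flow on $a$. The procedure stops with a strongly feasible optimal tree after fewer than*

$$
n(\hat x_a+1)\le n^2B
$$

*primal pivots. The number of dual pivots exceeds the number of primal pivots by at most one.*

*Proof:* Consider a primal pivot from a strongly feasible tree. By Lemma 1(1), $X_f\ge1$. Modify $X$ by sending $X_f$ units around $W$. The result meets the perturbed supplies and vanishes outside $T_P+e-f$, so it is the perturbed flow of the new tree. The forward arcs, including $e$, gain $X_f$. The backward arcs other than $f$ stay positive by Lemma 1(2). Hence the new tree is strongly feasible by Lemma 1(1).

Since $a$ is a backward arc, the nonnegative integer $X_a$ falls by $X_f\ge1$ at every primal pivot. Dual pivots do not change it. So the number of primal pivots is at most the initial value of $X_a$, which is less than $n(\hat x_a+1)$ by Lemma 1(1).

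Finally, (1.3) applied to the initial $U$ gives $\hat x_a=\sum_{i\in U}b_i\le(n-1)B$, and so $\hat x_a+1\le nB$. The statements on optimality and on dual pivots were established in Section 2. $\square$

The bound on stalling in [8, Lemma 5] is now a by-product. During a run of degenerate primal pivots, $x_a$ is constant, while the integer $X_a-nx_a$ decreases strictly within $[-(n-1),\,n-1]$. Such a run therefore has at most $2n-2$ primal pivots.

## 4. Initialization

Suppose that we are given a strongly feasible tree $T_P$ and an arbitrary dual feasible tree $\bar T_D$ with solution $(\bar y,\bar z)$. The scheme of [8, Section 4] lowers some costs until $T_P$ is optimal, and then restores them one at a time. Below, $z$ always denotes the slack of the current $y$ under the current costs.

> **procedure** *solve-network*
> $y:=\bar y$; $\;R:=T_P\setminus\bar T_D$;
> lower the cost of each $g\in R$ by $\bar z_g$;
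> **while** $R\ne\emptyset$ **do**
> &emsp;remove an arc $a$ from $R$ and restore its cost;
> &emsp;**if** $a\in T_P$ **then** define $U$ from $a$, obtain $T_D$ by a dual pivot, and call *primal-dual-pivot*;
> **end**

**Theorem 3** *Start solve-network from a strongly feasible tree and any dual feasible tree. For every order of removal from $R$, it finds an optimal tree of $\langle P\rangle$ in fewer than $n^3B$ primal pivots.*

*Proof:* We show that between passes of the loop, $T_P$ is strongly feasible, $z\ge0$, and $z$ vanishes on $T_P$. This holds at the start, by the way the costs were lowered.

Restoring the cost of $a$ raises $z_a$ by $\bar z_a\ge0$ and changes no other slack. If $a\notin T_P$, the invariant persists. If $a\in T_P$, then $z\ge0$ and $z$ vanishes on $T_P-a$. The dual pivot therefore gives a dual feasible tree equal or adjacent to $T_P$. If it is equal, the invariant already holds. If it is adjacent, Theorem 2 restores the invariant in fewer than $n^2B$ primal pivots.

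After at most $n-1$ passes all costs have their true values, and the invariant says that $T_P$ is optimal. $\square$

The corresponding bound in [8, Theorem 9] is $2n^3B$. Our procedure departs from the one there in its stopping test. Each pass must hand the next one a tree that is both optimal and strongly feasible, and the test $x_az_a=0$ does not guarantee this for the root $t$.

For example, take $N=\{1,2,3\}$, $t=3$, and $b=(1,0,-1)$. Give the arcs $(1,2)$, $(2,1)$, $(1,3)$ cost $0$, and give $a=(2,3)$ cost $1$. Start from $T_P=\{(1,2),a\}$ and $T_D=\{(1,2),(1,3)\}$. The first primal pivot removes $(1,2)$ and makes $x_a=0$. Now $T_P=\{(1,3),a\}$ is not dual feasible, since it gives $(2,1)$ slack $-1$. The tree $T_D$ is not strongly feasible, since $(1,2)$ has zero flow and points away from $t$. Our test avoids this situation, and the additional pivots are included in the bound of Theorem 2.

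## 5. Application to Shortest Paths

Shortest paths from a source are obtained by taking the source as the root, with $b_t=n-1$ and $b_i=-1$ for $i\ne t$. We recover Theorems 10 and 11 of [8]. The selection rule and the counting are Muramatsu's; we only shorten the proof of the estimate (5.1).

**Theorem 4** *For these supplies, the following hold.*

1. *From any adjacent pair, primal-dual-pivot finds an optimal tree within $n-1$ primal pivots.*
2. *From any primal feasible tree and any dual feasible tree, solve-network finds an optimal tree within $n(n-1)/2$ primal pivots, provided that it always removes from $R$ an arc of least current flow.*

*Proof:* For an arc $g$ of a primal feasible tree $T$, let $S_g$ be the component of $T-g$ that avoids $t$. By (1.3), $\partial x(S_g)=-|S_g|$. Hence $g$ points away from $t$ and $x_g=|S_g|\ge1$. Every primal feasible tree is therefore strongly feasible, so Theorems 2 and 3 apply. Moreover, each primal pivot lowers $x_a$ by $x_f\ge1$. A call of *primal-dual-pivot* thus makes at most $\hat x_a\le n-1$ primal pivots, which proves the first assertion.

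For the second, consider a pass that begins with $|R|=d$ and selects $a$. If $a\notin T_P$, it makes no pivot. Otherwise all arcs of $R$ have flow at least $x_a\ge1$, and so lie in $T_P$. No arc $g\in R-a$ has its head in $S_a$, since that would give $S_g\subsetneq S_a$ and $x_g<x_a$. These $d-1$ heads and $t$ are $d$ distinct nodes outside $S_a$, so

$$
x_a=|S_a|\le n-d. \tag{5.1}
$$

The total number of primal pivots is at most $\sum_{d=1}^{n-1}(n-d)=n(n-1)/2$. $\square$

For these supplies, $a\in T_P$ is equivalent to $x_a>0$, so our stopping test agrees with that of [8]. For comparison, the primal simplex algorithms of Goldfarb, Hao, and Kai [7] use at most $(n-1)(n-2)/2$ pivots.

## 6. Concluding Remarks

The convergence proof rests on two facts.

1. The arc $a$ is a backward arc of every pivot cycle.
2. By (3.2), Cunningham's rule is the ratio test for the perturbed flow, and that test has no ties.

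Together they make $X_a$ decrease at every primal pivot. The count uses neither the costs nor the way ties are broken in dual pivots. For general integral supplies the bounds remain pseudopolynomial, and we do not address the question, raised in [8], of whether the method is polynomial.
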